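\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The competitive ratio of top-$K$ ranking\\ with hidden respondent types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In crowdsourcing and social choice, pairwise comparisons come from respondents who differ in reliability. Chen, Gopi, Mao and Schneider showed that if all samples follow one strongly stochastically transitive (SST) matrix, the best competitive ratio for finding the top $K$ of $n$ items is $\tilde\Theta(\sqrt n)$. We show that their guarantee cannot be extended even to two kinds of respondent.

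Let each sample, consisting of one comparison of every pair, come from one of $m$ hidden types, all SST for the same ranking. Suppose the comparison probabilities are bounded away from $0$ and $1$, and running time is unrestricted. We prove that the optimal ratio is $\Theta(mn^2)$ for $2\le m\le 2^{cn}$, and $2^{\tilde\Theta(n)}$ for arbitrarily many types. The lower bounds use rare types; one minority type of weight $n^{-2}$ already forces a ratio of $\Omega(n^2/\log^4 n)$. For statistical query algorithms with at most $2^{cn}$ queries, two types can force a ratio of $2^{\Omega(n^{1/3})}$.
\end{abstract}

\section{Introduction}

The top-$K$ problem asks for the best $K$ of $n$ items, given noisy comparisons between them. A weak and widely used assumption on the noise is strong stochastic transitivity (SST): a better item does at least as well as a worse one against every opponent.

Chen, Gopi, Mao and Schneider \cite{CGMS} asked what it costs not to know the SST matrix. In their model each sample compares all pairs, and an algorithm is measured against the best algorithm designed for the matrix at hand. They gave a linear-time algorithm that needs only $O(\sqrt n\log n)$ times as many samples as this benchmark. They also proved that a factor $\Omega(\sqrt n/\log n)$ is necessary.

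It is natural to read a sample as the answers of one respondent. Their theorem then assumes that all respondents are statistically identical, and we ask how far it can be extended beyond that case. We let each respondent have one of $m$ hidden types, each with its own SST matrix. No type is adversarial, and all agree on the ranking. An average of SST matrices is SST, so every single comparison still follows the model of \cite{CGMS}. The only change is that comparisons in the same sample may be dependent.

This change has a large effect. The table gives the optimal competitive ratio for probabilities bounded away from $0$ and $1$, with no limit on running time.
\begin{center}
\begin{tabular}{l|cccc}
number of types & $1$ \cite{CGMS} & $2$ & $2\le m\le 2^{cn}$ & unbounded\\ \hline
competitive ratio & $\tilde\Theta(\sqrt n)$ & $\Theta(n^2)$ & $\Theta(mn^2)$ & $2^{\tilde\Theta(n)}$
\end{tabular}
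\end{center}

The jump occurs because a comparison between two irrelevant items now says something about the respondent who made it. The benchmark can use all such comparisons to decide whom to trust. To imitate it, an algorithm must learn a pattern with about $n^2$ degrees of freedom per type. In the statistical query model this cannot be done efficiently: already for two types, no algorithm with polynomially many queries has a polynomial ratio.

\subsection{Related Work}

The closest work is \cite{CGMS}, from which we take the benchmark, the reduction to comparing two items, and the idea of combining tests that never do worse than guessing. Shah et al.\ \cite{SBGW} study estimation under SST, and Shah and Wainwright \cite{SW} analyze the algorithm that counts wins. Heterogeneous respondents are studied in parametric models in \cite{STZ,JXGF,AS} and nonparametrically in \cite{MS}. Those papers give error rates and sample bounds rather than competitive ratios. We know of no earlier lower bound for $m\ge2$ beyond the one inherited from \cite{CGMS}.

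Our hard instances hide a rare mixture component in an unknown direction, as in \cite{VA,LMM,CHLLN}. We use Ingster's second moment method \cite{IS} and the correlation argument of Feldman et al.\ \cite{FGRVX}. Perturbing the blocks of a sloped monotone matrix is a standard device; see \cite{CGS}. Our algorithms test over a finite net, following Le Cam and Birg\'e \cite{Bir}. Section~\ref{sec:many} uses Maurey's sampling argument \cite{Pis} and a mean-field bound in the spirit of \cite{CD}. We prove what we need from these methods.

\section{Preliminaries and Problem Setup}

A matrix $P\in[0,1]^{n\times n}$ is \emph{SST} if $P_{ij}+P_{ji}=1$ for all $i,j$, and $P_{i\ell}\ge P_{j\ell}$ for all $\ell$ whenever $i<j$. It is \emph{$\delta$-bounded} if its entries lie in $[\delta,1-\delta]$. We always take $0<\delta\le1/4$.

\begin{definition}
An instance $S$ with $m$ types consists of integers $1\le k<n$, SST matrices $P^1,\dots,P^m$, and weights $w_t\ge0$ with sum $1$.
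\begin{enumerate}
\item A uniformly random permutation $\pi$ gives the label $\pi(i)$ to the item of rank $i$.
\item The algorithm receives $r$ independent samples. For each sample a hidden type $t$ is drawn with probability $w_t$. Then every pair is compared once, independently, and $\pi(i)$ beats $\pi(j)$ with probability $P^t_{ij}$.
\item The algorithm succeeds if it outputs $\{\pi(1),\dots,\pi(k)\}$.
\end{enumerate}
The instance is $\delta$-bounded if all its matrices are.
\end{definition}

For $m=1$ this is the model of \cite{CGMS}, up to a factor of two in $r$, since they sample ordered pairs. Let $\rmin(S,A)$ be the least $r_0$ such that $A$ succeeds on $S$ with probability at least $3/4$ for every $r\ge r_0$. The benchmark is $\rmin(S)=\min_A\rmin(S,A)$; its minimizer may depend on $S$ but does not know $\pi$. We consider only instances with $\rmin(S)<\infty$. The \emph{competitive ratio} of $A$ on a class of instances is the supremum of $\rmin(S,A)/\rmin(S)$ over the class.

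A \emph{statistical query (SQ) algorithm} with sample size $r$ sees no samples \cite{FGRVX}. It adaptively submits $[0,1]$-valued functions $\phi$ of one sample. Each is answered by an arbitrary number within $\max\{1/r,\sqrt{p(1-p)/r}\}$ of $p=\E\phi$. The algorithm must succeed with probability $3/4$ against every valid way of answering.

The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

\section{Main Results}

Our main result is a lower bound.

\begin{theorem}\label{thm:lb}
Let $n$ be sufficiently large, $1\le k<n$ and $2\le m\le2^{cn}$. For every algorithm $A$ there is a $\frac14$-bounded instance $S$ with $m$ types such that $\rmin(S)\le(mn)^{C}$ and
\[
\rmin(S,A)\ge\Omega(mn^2)\,\rmin(S).
\]
\end{theorem}

For constant $\delta$ the next theorem matches this up to a constant factor. It also shows that the range of $m$ is right up to logarithms in the exponent. Neither of its algorithms is efficient.

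\begin{theorem}\label{thm:ub}
\begin{enumerate}
\item[(a)] There is an algorithm that, given $m$ and $\delta$, has competitive ratio $O(mn^2\log(1/\delta))$ on $\delta$-bounded instances with $m$ types.
\item[(b)] For constant $\delta$, there is an algorithm with competitive ratio $2^{O(n\log^2n)}$ on $\delta$-bounded instances with any number of types.
\end{enumerate}
\end{theorem}

The minority types in Theorem~\ref{thm:lb} have weight $(mn)^{-O(1)}$, with a large exponent. A second construction gets within logarithmic factors using weight $n^{-2}$, and also gives a computational lower bound.

\begin{theorem}\label{thm:two}
Let $n$ be sufficiently large, $1\le k<n$ and $\exp(-n^{1/3})\le w\le n^{-2}$. There is a family of $\frac14$-bounded two-type instances, with weights $1-w$ and $w$ and with $\rmin(S)=O(1/w)$, such that:
\begin{enumerate}
\item[(a)] every algorithm has competitive ratio $\Omega(n^2/\log^4(1/w))$ on the family;
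\item[(b)] every SQ algorithm with at most $2^{cn}$ queries and sample size at most $1/(8w^2)$ fails on some member of the family.
\end{enumerate}
\end{theorem}

Such SQ algorithms therefore need sample size $\Omega(\rmin(S)^2)$. For the smallest $w$ this is a ratio of $2^{\Omega(n^{1/3})}$. The exponent $2$ is optimal: counting wins succeeds on every instance with $O(n^2\log n)\,\rmin(S)^2$ samples (Lemma~\ref{lem:count}).

\subsection{Main Techniques and Overview}

Section~\ref{sec:info} bounds $\rmin(S)$ from below by the information in one sample about exchanging two items.

Section~\ref{sec:alg} proves Theorem~\ref{thm:ub}(a). The optimal test for one instance turns out not to be misleading on any other, so we can run a whole net of such tests. Rounding the log-odds deterministically would require precision $n^{-2}$ and lose a logarithm. We round them at random to precision about $1/n$, where monotonicity leaves only $2^{O(n^2)}$ matrices per type. Section~\ref{sec:many} proves part (b) by showing that it suffices to count wins among respondents whose other answers resemble one fixed tournament.

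Section~\ref{sec:hard} proves the lower bounds. Only the minority types can tell ranks $k$ and $k+1$ apart, and each leaves a faint signature on the other comparisons. A signature with many degrees of freedom must be weak, or it would violate SST. A single signature therefore loses logarithmic factors. We avoid the loss by using signatures at many scales, each of which hides the next finer one.

\section{Lower bounds on the sample complexity of an instance}\label{sec:info}

Fix two labels $x,y$. Write a sample as $\omega=(u,v)$. Here $u\in\{0,1\}^E$ holds the outcomes on the set $E$ of pairs avoiding $x$ and $y$, each pair ordered by label, and $v$ holds the rest. Let $\tau$ exchange the labels $x$ and $y$; it fixes $u$. For a nonnegative function $\mu$ on samples, define
\begin{equation}\label{eq:def}
\nu=\frac{\mu+\mu\circ\tau}2,\qquad h=\frac{\mu-\mu\circ\tau}2,\qquad f=\frac h\nu,\qquad J=\|f\|_\nu^2,
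\end{equation}
where $\|g\|_\nu^2=\sum_\omega g^2\nu$ and $0/0=0$. Given $\pi$, call $(x,y)$ \emph{split} if $x$ is in the top $k$ and $y$ is not.

\begin{lemma}\label{lem:info}
Let $(x,y)$ be split and let $\mu$ be the law of one sample given $\pi$. Then
\[
\sum_\omega|h|\ge \frac1{2\rmin(S)}\qquad\text{and}\qquad J\ge\frac1{8\rmin(S)}.
\]
\end{lemma}

\begin{proof}
Let $r=\rmin(S)$. Pair up all permutations by exchanging the ranks $\pi^{-1}(x)$ and $\pi^{-1}(y)$. The two members of a pair have different correct outputs. By symmetry, the total variation distance $d$ between their laws on $r$ samples is the same for all pairs. The success probability is at most $(1+d)/2$, so $d\ge1/2$.

Subadditivity gives $d\le r\sum|h|$. The Hellinger affinity of $\mu$ and $\mu\circ\tau$ is $\sum\nu\sqrt{1-f^2}\ge1-J$. Hence $d^2\le1-(1-J)^{2r}\le2rJ$.
\end{proof}

Let $T(v)\in[-n,n]$ be the number of wins of $x$ minus the number of wins of $y$. Let $\alpha_t$ be the law of $v$ under type $t$, and let $\Delta_t$ be the mean of $T$ under $\alpha_t$. If $x$ ranks above $y$, coupling each comparison separately gives
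\begin{equation}\label{eq:tv}
\tfrac12\sum_v|\alpha_t-\alpha_t\circ\tau|\le2\Delta_t .
\end{equation}

\begin{lemma}\label{lem:count}
On every instance, choosing the $k$ items with the most wins succeeds once $r\ge C n^2\ln n\cdot\rmin(S)^2$. The same rule can be run as an SQ algorithm with $n$ queries.
\end{lemma}

\begin{proof}
For a split pair, \eqref{eq:tv} and Lemma~\ref{lem:info} give $\E T\ge1/(4\rmin(S))$. Apply Hoeffding's inequality and a union bound over pairs. In the SQ model, one query gives an item's expected number of wins to within $n/\sqrt r$.
\end{proof}

\section{An $O(mn^2)$-competitive algorithm}\label{sec:alg}

\subsection{Combining safe tests}

A \emph{move} changes $v$ in one of two ways. It turns ``$y$ beats $x$'' into ``$x$ beats $y$''. Or, for some $\ell$, it turns ``$y$ beats $\ell$ and $\ell$ beats $x$'' into ``$x$ beats $\ell$ and $\ell$ beats $y$''. Call a function $g$ of a sample \emph{safe} for $(x,y)$ if $g\circ\tau=-g$ and no move decreases $g$.

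\begin{lemma}\label{lem:safe}
Let $g$ be safe for $(x,y)$. If $x$ ranks above $y$, then $g$ has nonnegative mean under every type. If $y$ ranks above $x$, then the sum of $g$ over any fixed set of samples is positive with probability at most $1/2$.
\end{lemma}

\begin{proof}
In each sample, condition on the type, on $u$, and on how many of $x,y$ beat each $\ell$. What remains is a set of independent signs: one for the pair $\{x,y\}$, and one for each $\ell$ beaten by exactly one of them. A move raises one sign, and $\tau$ negates all signs.

Thus $g$, or its sum over several samples, is an odd nondecreasing function of the signs. Under uniform signs its law is symmetric. By SST, all signs have nonnegative mean if $x$ ranks above $y$, and nonpositive mean otherwise. Both claims follow by monotonicity.
\end{proof}

\begin{lemma}\label{lem:comb}
For each ordered pair let $\mathcal F_{xy}$ be a family of at most $M$ safe functions. There is an algorithm, depending only on these families and $k$, with the following guarantee. Suppose that for every $\pi$ and every split pair, some $g\in\mathcal F_{xy}$ has $\E g>0$ and $(\E g)^2\ge\kappa\,\E g^2$. Then the algorithm has $\rmin(S,A)=O(\log(nM)/\kappa)$.
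\end{lemma}

\begin{proof}
Divide the samples into $L=\lceil32\ln(8n^2M)\rceil$ batches of size $\lfloor r/L\rfloor$. Draw an arc $x\to y$ if some $g\in\mathcal F_{xy}$ has a positive sum in at least $5L/8$ batches. Output the $k$ items of largest out-degree.

By Lemma~\ref{lem:safe} and Hoeffding's inequality, some arc points from a worse item to a better one with probability at most $n^2Me^{-L/32}\le1/8$. Suppose the batch size is at least $4/\kappa$. By Chebyshev's inequality, the good function of a split pair has a positive sum in each batch with probability at least $3/4$. So some split pair lacks its arc with probability at most $n^2e^{-L/32}\le1/8$. Outside these two events, the top $k$ items are exactly those with out-degree at least $n-k$.
\end{proof}

\subsection{A small family of safe tests}

Fix $(x,y)$. A \emph{model} is a function
\[
\mu(u,v)=\sum_{t=1}^m c_t\,\phi_t(u)\,\alpha_t(v),\qquad \phi_t(u)=\prod_{e\in E}o_{t,e}^{\,u_e},
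\]
with coefficients $c_t\ge0$, not all zero, and odds $o_{t,e}>0$. Each $\alpha_t$ is a $\delta$-bounded product law in which $x$ beats $y$ with probability at least $1/2$, and $x$ does at least as well as $y$ against every $\ell$. A model need not sum to $1$. If $x$ ranks above $y$, the law of a sample is a model with odds in $[\delta,1/\delta]$.

A move cannot decrease $\mu$ or increase $\mu\circ\tau$. Hence \emph{the function $f$ in \eqref{eq:def} is safe for every model}. Write $h=\sum_th_t$, where $h_t$ comes from the $t$-th term of $\mu$. We first show that these terms cannot cancel much.

\begin{lemma}\label{lem:square}
Every model satisfies $\sum_t\|h_t/\nu\|_\nu^2\le32J$.
\end{lemma}

\begin{proof}
For $\xi\in\{1,2\}^m$, multiply each $c_t$ by $\xi_t$ to obtain $\nu_\xi,h_\xi,f_\xi,J_\xi$. Since $f_\xi$ is safe, the proof of Lemma~\ref{lem:safe} gives $\sum_\omega f_\xi h_t\ge0$ for each $t$. Using $\nu\le\nu_\xi$,
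\[
J_\xi=\sum_\omega f_\xi h_\xi\le2\sum_\omega f_\xi h\le2\|f_\xi\|_\nu\|f\|_\nu\le2\sqrt{J_\xi J}.
\]
So $J_\xi\le4J$. Since $\nu_\xi\le2\nu$, we get $\sum_\omega h_\xi^2/\nu\le8J$. Now average over uniform $\xi$, and use $\E h_\xi^2\ge\mathrm{Var}(h_\xi)=\frac14\sum_th_t^2$.
\end{proof}

\begin{lemma}\label{lem:round}
There is an absolute constant $\eps>0$ with the following property. In any model, each $\ln o_{t,e}$ can be rounded up or down to a multiple of $\eps/n$ so that the new test $\tilde f$ satisfies $\|\tilde f-f\|_\nu\le\|f\|_\nu/10$.
\end{lemma}

\begin{proof}
Round independently at random, in such a way that $\E\tilde o_{t,e}=o_{t,e}$. Fix $\omega=(u,v)$ and put $Z_t=\tilde\phi_t(u)/\phi_t(u)$. These variables are independent with mean $1$.

Each $\ln(\tilde o/o)$ lies in an interval of length $\eps/n$. By Jensen's inequality and Hoeffding's lemma, its mean lies in $[-\eps^2/(8n^2),0]$. Since $|E|\le n^2/2$, Hoeffding's lemma then gives
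\[
\E Z_t^s\le\exp\big((s^2+|s|)\eps^2/16\big)\qquad\text{for all real }s.
\]
Write $\|\cdot\|_4$ for the $L^4$ norm over the rounding. For $\eps\le1$ we have $\|1/Z_t\|_4\le2$. Expanding the fourth power and using $\E Z_t^3\ge1$ gives $\|Z_t-1\|_4\le\zeta$, where $\zeta^4=7(e^{5\eps^2/4}-1)$.

Let $X=\sum_t(Z_t-1)h_t/\nu$ and $Y=\tilde\nu/\nu$, so that
\[
\tilde f-f=\frac{X-f\,(Y-1)}{Y}.
\]
As $Y$ is a convex combination of the $Z_t$, we have $\|Y-1\|_4\le\zeta$ and $\|1/Y\|_4\le2$. By independence, $\E X^4\le3\zeta^4(\sum_th_t^2/\nu^2)^2$. H\"older's inequality gives
\[
\E(\tilde f-f)^2\le8\zeta^2\Big(\sqrt3\sum_th_t^2/\nu^2+f^2\Big).
\]
Summing against $\nu$ and using Lemma~\ref{lem:square} yields $\E\|\tilde f-f\|_\nu^2\le500\zeta^2J$. Choose $\eps$ so that $500\zeta^2\le1/100$.
\end{proof}

There are only $O(n)$ other parameters per type, so we can afford to describe them very precisely. We must do so up to scale, because $J$ can be arbitrarily small.

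\begin{lemma}\label{lem:cells}
Let $m\le2^{n^2}$. Consider the data $(c_t,\alpha_t)_{t\le m}$ for which $\max_tc_t=1$ and some $t$ has $c_t>0$ and $\alpha_t\ne\alpha_t\circ\tau$. They can be divided into $2^{O(mn^2\log(1/\delta))}$ classes with the following property. If two models $\mu,\mu'$ have the same odds in $[\delta,1/\delta]$ and data in the same class, then $|\nu'/\nu-1|\le1/100$, and $\|\lambda f'-f\|_\nu\le\|f\|_\nu/10$ for some $\lambda>0$.
\end{lemma}

\begin{proof}
Parametrize $\alpha_t$ as follows: $y$ beats $\ell$ with probability $q_\ell$, $x$ beats $\ell$ with probability $q_\ell+s\theta_\ell$, and $x$ beats $y$ with probability $\frac12+s\theta_0$. All parameters lie in $[0,1]$, and the largest coordinate of $\theta$ is $1$. Write $s_t$ for the value of $s$.

Split $\alpha_t=\bar\alpha_t+s_t\dot\alpha_t$ into its even and odd parts under $\tau$. For fixed $v$, both $\bar\alpha_t$ and $\dot\alpha_t$ are polynomials in $(q,\theta,s)$. They have degree at most $4n$, and their coefficients have total absolute value at most $9^n$. On the unit cube they are therefore bounded by $9^n$ and $4n9^n$-Lipschitz in the maximum norm.

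Put $\gamma=\delta^{2n}/2$, so that $\gamma\le\bar\alpha_t\le1$. Let $v^*$ be the outcome in which $x$ wins and $y$ loses every comparison. Then $\alpha_t(v^*)$ and $\alpha_t(\tau v^*)$ are products of $n-1$ factors, one for each coordinate of $\theta$. All factors are at least $\delta^2$. Each factor of the first product is at least the corresponding factor of the second, and one exceeds it by at least $s_t$. Hence $\dot\alpha_t(v^*)\ge\gamma$ whenever $s_t>0$.

Let $\sigma=\max_tc_ts_t>0$ and $b_t=c_ts_t/\sigma$. Let $\zeta=\gamma^22^{-n}/100$. The class of the data records every parameter of every $\alpha_t$ to precision $\zeta/(8n9^n)$, and every $b_t$ and $c_t$ to precision $\zeta\delta^{n^2}/(2m9^n)$. This takes $O(n^2\log(1/\delta))$ bits per type.

Put $A(u)=\sum_tc_t\phi_t(u)$ and $B(u)=\sum_tb_t\phi_t(u)$. Both are at least $\delta^{n^2/2}$, while $\phi_t\le\delta^{-n^2/2}$. With $\lambda=\sigma/\sigma'$, the choice of precisions gives
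\[
|\nu-\nu'|\le\zeta A,\qquad |h-\lambda h'|\le\zeta\sigma B .
\]
Also $\gamma A\le\nu\le A$ and $h(u,v^*)\ge\gamma\sigma B$. It follows that $|\nu'/\nu-1|\le1/100$. There are at most $4^n$ values of $v$, so for each $u$,
\[
\sum_v\frac{(h-\lambda h')^2}{\nu}\le\frac{4^n\zeta^2\sigma^2B^2}{\gamma A}\le10^{-4}\,\frac{h(u,v^*)^2}{\nu(u,v^*)}.
\]
Thus $\|\lambda h'/\nu-f\|_\nu\le\|f\|_\nu/100$. Multiplying $\lambda h'/\nu$ by $\nu/\nu'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(a)]
By Carath\'eodory's theorem we may assume $m\le2^{n^2}$. Choose one representative of each class in Lemma~\ref{lem:cells}. Combine it with every array of odds that arises from $m$ $\delta$-bounded SST matrices, a labeling, and a rounding to the grid of Lemma~\ref{lem:round}. Let $\mathcal F_{xy}$ consist of the tests $f$ of the resulting models.

For an SST matrix $P$, the integer matrix $\lfloor(n/\eps)\ln(P_{ij}/P_{ji})\rfloor$ has monotone rows, with entries in a range of size $H=O(n\log(1/\delta))$. There are at most $2^{n(n+H)}$ such matrices, $2^{n^2}$ choices of rounding directions, and $n!$ labelings. Hence $\log|\mathcal F_{xy}|=O(mn^2\log(1/\delta))$.

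Let $(x,y)$ be split and let $\mu$ be the law of a sample, so $J>0$. Rescale $\mu$ so that $\max_tc_t=1$, replace its data by their representative, and round the odds of that model by Lemma~\ref{lem:round}. The two lemmas give a positive multiple $g$ of a member of $\mathcal F_{xy}$ with $\|g-f\|_\nu\le\|f\|_\nu/2$. This inequality is unaffected by the rescaling. Since $g$ is odd,
\[
\E g=\sum_\omega gf\nu\ge J/2,\qquad \E g^2=\|g\|_\nu^2\le9J/4 .
\]
By Lemma~\ref{lem:info}, we may apply Lemma~\ref{lem:comb} with $\kappa=1/(72\rmin(S))$.
\end{proof}

\begin{remark}
Without boundedness, first flip each outcome with probability $\delta=1/(4n^2r)$. This preserves SST, and for $r\ge\rmin(S)$ it changes the distance $d$ in the proof of Lemma~\ref{lem:info} by at most $1/4$. So $O(mn^2\log(mn\,\rmin(S)))\,\rmin(S)$ samples suffice on every instance with $m$ types. We do not know whether this logarithm is needed.
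\end{remark}

\section{Arbitrarily many types}\label{sec:many}

We prove Theorem~\ref{thm:ub}(b); constants in this section may depend on $\delta$. Fix $\pi$ and a split pair. Type $t$ gives $u$ a probability which, multiplied by $w_t$, equals $c_t\exp\ip{\vartheta_t}u$. Here $\vartheta_t\in\mathbb R^E$ is its vector of log-odds.

Let $n'<2n$ be the least power of two with $n'\ge n$. For a dyadic square $I\subseteq[n']^2$ of side $2^j$, define $\chi_I\in\mathbb R^E$ to be $2^{-j}$ on the pairs whose ranks lie in $I$, and $0$ elsewhere. There are at most $6n^2$ squares, and $\|\chi_I\|_2\le1$. Put $\|z\|_*=\max_I|\ip{\chi_I}z|$.

\begin{lemma}\label{lem:atoms}
Each $\vartheta_t$ is a linear combination of the $\chi_I$ whose coefficients have total absolute value at most $W=O(n\log n)$. The types can be divided into $M=2^{O(n\log n)}$ groups, in each of which the $\vartheta_t$ have Euclidean diameter at most $R=2W/\sqrt n$.
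\end{lemma}

\begin{proof}
Pad the log-odds matrix to size $n'$ by repeating its last row and column. It is bounded and monotone in both directions. Write it as its minimum plus a sum over all proper dyadic squares $I$: the indicator of $I$, times the minimum on $I$ less the minimum on the parent of $I$.

Each coefficient is at most the oscillation on the parent. Along an antidiagonal of equal squares, the oscillations telescope to $O(1)$. So the coefficients at side $2^j$ sum to $O(n/2^j)$, which contributes $O(n)$ in terms of the $\chi_I$. There are $O(\log n)$ scales.

It follows that $\vartheta_t$ is the mean of a random vector with values in $\{0,\pm W\chi_I\}$. Some average of $n$ such values is then within $W/\sqrt n$ of $\vartheta_t$. Group the types by this average.
\end{proof}

For $z\in[0,1]^E$ define
\[
F(z)=\ln\sum_tc_te^{\ip{\vartheta_t}z},\qquad G(z)=\sum_tc_t\Delta_te^{\ip{\vartheta_t}z}.
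\]
Let $H(z)$ be the sum of the binary entropies of the coordinates of $z$, in nats.

\begin{lemma}\label{lem:meanfield}
Some $z\in[0,1]^E$ satisfies $G(z)^2e^{H(z)-F(z)}\ge2^{-O(n\log^2n)}J$.
\end{lemma}

\begin{proof}
We have $\nu(u,v)\ge\delta^{2n}e^{F(u)}$, and \eqref{eq:tv} gives $\sum_v|h(u,v)|\le2G(u)$. Thus $J\le4\delta^{-2n}\sum_uG(u)^2e^{-F(u)}$. Split $G=\sum_iG_i$ according to the groups of Lemma~\ref{lem:atoms}. Some group $i$ has
\[
\sum_uG_i(u)^2e^{-F(u)}\ge M^{-2}\sum_uG(u)^2e^{-F(u)}.
\]

Take a type $t_0$ in this group, and let $z$ maximize $\ip{2\vartheta_{t_0}}z+H(z)-F(z)$. For any vector $\vartheta$, let $\bar z$ be the mean of the law on $\{0,1\}^E$ proportional to $e^{\ip\vartheta u-F(u)}$. The logarithm of its normalizing sum equals its entropy plus the mean of $\ip\vartheta u-F(u)$. Entropy is subadditive and $F$ is convex, so
\begin{align*}
\ln\sum_ue^{\ip\vartheta u-F(u)}&\le\ip\vartheta{\bar z}+H(\bar z)-F(\bar z)\\
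&\le\ip\vartheta z+H(z)-F(z)+\ip{\vartheta-2\vartheta_{t_0}}{\bar z-z}-2\|\bar z-z\|_2^2\\
&\le\ip\vartheta z+H(z)-F(z)+\|\vartheta-2\vartheta_{t_0}\|_2^2/8 .
\end{align*}
The second line holds because $H-F$ is $4$-strongly concave. Expand $G_i^2$ and apply this to each $\vartheta=\vartheta_t+\vartheta_{t'}$ with $t,t'$ in the group. We get $\sum_uG_i(u)^2e^{-F(u)}\le e^{R^2/2}G(z)^2e^{H(z)-F(z)}$, and $R^2=O(n\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}(b)]
Put $\rho=\sqrt{\ln(48n^2)}$. Let $\mathcal F_{xy}$ consist of the functions $\mathbf 1[u\in\mathcal B]\,T(v)$, where $\mathcal B=\{u:\|u-u_0\|_*\le2\rho\}$. Here $u_0$ ranges over $\{0,1\}^E$, and the labeling that defines $\|\cdot\|_*$ ranges over all permutations. These functions are safe, and there are at most $n!\,2^{n^2}$ of them.

Take $z$ from Lemma~\ref{lem:meanfield}, and draw $u$ from the product law with mean $z$. By Hoeffding's inequality, $\|u-z\|_*\le\rho$ with probability at least $3/4$. Minus the log-probability of $u$ has mean $H(z)$ and variance at most $|E|$. So it is at least $H(z)-2n$ with probability at least $3/4$. It follows that at least $\frac12e^{H(z)-2n}$ points $u$ satisfy $\|u-z\|_*\le\rho$.

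Take one of them as $u_0$. Then $\mathcal B$ contains all of them, and $|\ip{\vartheta_t}{u-z}|\le3\rho W$ for all $u\in\mathcal B$ and all $t$. The corresponding test $g$ has positive mean, and
\[
\frac{(\E g)^2}{\E g^2}\ge\frac{\big(\sum_{u\in\mathcal B}G(u)\big)^2}{n^2\sum_{u\in\mathcal B}e^{F(u)}}\ge\frac{|\mathcal B|\,e^{-9\rho W}}{n^2}\,G(z)^2e^{-F(z)}\ge2^{-O(n\log^2n)}J .
\]
Lemmas~\ref{lem:info} and~\ref{lem:comb} finish the proof.
\end{proof}

\section{Hardness of top-$K$ with hidden types}\label{sec:hard}

Reversing the ranking and all outcomes exchanges $k$ with $n-k$, so we assume $k\le n/2$.

\subsection{Hiding signatures in an SST matrix}

A \emph{$(g,b)$-gadget} occupies $2gb$ consecutive ranks. Its upper and lower halves each consist of $g$ blocks of $b$ consecutive items. Two items in the same half beat each other with probability $1/2$. Given a \emph{signature} $\xi\in\{-1,0,1\}^{g\times g}$, an item of upper block $i$ beats an item of lower block $j$ with probability
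\[
R_{ij}+\eta\,\xi_{ij}\sqrt{R_{ij}(1-R_{ij})},\qquad\text{where }R_{ij}=\frac58+\frac{j-i}{10g},\quad\eta=\frac1{20g}.
\]
These numbers lie in $[0.525,0.725]$. For every signature, they increase by at least $1/(20g)$ with each step in $j$, and decrease by at least that much with each step in $i$.

Place one or more disjoint gadgets below rank $k+1$. The \emph{majority type} has all signatures zero and $P_{k,k+1}=1/2$. A \emph{minority type} has signatures with entries $\pm1$ and $P_{k,k+1}=3/4$; we write $\xi$ for the list of its signatures. All other entries above the diagonal equal $3/4$.

On and above the diagonal, entries are at least $1/2$, nondecreasing along rows and nonincreasing down columns. So all these matrices are SST and $\frac14$-bounded.

Fix $\pi$ up to the exchange of ranks $k$ and $k+1$. Let $\beta=1$ if the smaller of their two labels has rank $k$, and $\beta=-1$ otherwise. Let $D=1$ if the smaller label wins their comparison, and $D=-1$ otherwise. The majority law $Q$ does not depend on $\beta$. The density of a minority type with respect to $Q$ is
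\[
\Lambda_\xi\cdot(1+\beta D/2),\qquad\Lambda_\xi=\prod_e(1+\eta_e\xi_eY_e).
\]
Here $e$ runs over the pairs joining the two halves of a gadget, and $Y_e$ is the outcome of $e$ standardized under $Q$. Thus $|Y_e|\le\sqrt3$. Under $Q$ the $Y_e$ and $D$ are independent, and $D$ is uniform. Define
\[
K(\xi,\xi')=\E_Q\Lambda_\xi\Lambda_{\xi'}=\prod_e(1+\eta_e^2\xi_e\xi_e'),\qquad K_0=K(\xi,\xi).
\]
Note that $K_0$ does not depend on $\xi$. The product of two minority densities has mean $\frac54K(\xi,\xi')$ under $Q$.

\begin{lemma}\label{lem:easy}
Let $S$ be a mixture of such types, and let $G$ be a fixed function of the $\Lambda_\xi$. If $\E[\beta DG]>0$ and $\E[\beta DG]^2\ge\kappa\,\E G^2$, then $\rmin(S)=O(n\log n+1/\kappa)$.
\end{lemma}

\begin{proof}
Divide the ranks into consecutive groups: the blocks of the gadgets, the pair $\{k,k+1\}$, and the remaining single items. In every type, row sums in consecutive groups differ by at least $1/20$.

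Given the types of the samples, all comparisons are independent. So by Hoeffding's inequality, once $r\ge800n\ln(40n)$, sorting by wins recovers all groups with probability at least $19/20$. The groups determine $D$ and every $\Lambda_\xi$ in each sample. Estimate $\beta$ by the sign of the sum of $DG$ over the samples. With the true groups and $r\ge5/\kappa$, this errs with probability at most $1/5$ by Chebyshev's inequality.
\end{proof}

In the lower bounds we tell the algorithm everything about $\pi$ except $\beta$, and we draw the signatures at random. Suppose that for both values of $\beta$, the law of $N$ samples is within total variation distance $0.1$ of $Q^N$. Then the average success probability is at most $0.6$, so some instance has $\rmin(S,A)>N$.

\subsection{A hard distribution with signatures at many scales}

Let $a$ be the largest power of $4$ with $a\le n/13$. Let $L$ be the least integer with $4^L\ge800\ln(100m^2n^2)$. For $m\le2^{cn}$, with $c$ small and $n$ large, we have $4^L\le a$. We use gadgets $0,\dots,L$ with
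\[
b_j=2^j,\qquad g_j=a/4^j\ \ (j<L),\qquad g_L=a/2^L .
\]
They occupy at most $6a\le n/2-1$ ranks. Put $d_j=g_j^2$. Then $d_j\ge a^2/16^j$ and $d_L\ge a\ge n/52$. By taking $c$ small we also ensure
\begin{equation}\label{eq:dL}
e^{d_L/50}\ge100m(L+1).
\end{equation}

A greedy choice and Hoeffding's inequality give a code $\mathcal C_j\subseteq\{\pm1\}^{d_j}$ with at least $e^{d_j/8}$ words, any two of which differ in more than $d_j/4$ places. By \eqref{eq:dL}, $\mathcal C_L$ has $m-1$ disjoint subsets of size at least $e^{d_L/10}$.

There are $m-1$ minority types, each of weight $w=1/(m^3K_0^4)$, and the majority type has the remaining weight. Minority type $t$ draws its signature for gadget $j<L$ uniformly from $\mathcal C_j$, and for gadget $L$ uniformly from the $t$-th subset of $\mathcal C_L$. All these choices are independent. Call the result $\xi_t$.

Each pair $e$ on which $\xi$ and $\xi'$ differ multiplies $K(\xi,\xi')/K_0$ by at most $e^{-2\eta_e^2}$. Therefore
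\begin{equation}\label{eq:decay}
\xi,\xi'\text{ use different codewords in gadget }j\quad\Longrightarrow\quad K(\xi,\xi')/K_0\le\eps_j:=e^{-4^j/800}.
\end{equation}
Put $\eps_{-1}=1$, and note that $\eps_L\le1/(100m^2n^2)$. From $\eta^2/2\le\ln(1+\eta^2)\le\eta^2$ we also get
\[
100m^2n^2\le K_0\le e^{4^L/300}\le(mn)^{O(1)}.
\]

\begin{lemma}\label{lem:informed}
Every instance in this distribution has $\rmin(S)=O\big(1/(mw^2K_0)\big)$.
\end{lemma}

\begin{proof}
Take $G=\sum_t\Lambda_{\xi_t}$. Then $\E[\beta DG]=\frac w2\E_QG^2$, and $\E_QG^2\ge(m-1)K_0\ge1$.

For each pair, $\E_Q(1\pm\eta Y_e)^3\le1+4\eta^2\le(1+\eta^2)^4$. So $\E_QG^3\le m^3K_0^4=1/w$, and
\[
\E G^2\le\E_QG^2+w\,\E_QG^3\le2\,\E_QG^2 .
\]
Apply Lemma~\ref{lem:easy} with $\kappa=(m-1)w^2K_0/8$. The term $n\log n$ is absorbed because $1/(mw^2K_0)\ge K_0\ge n^2$.
\end{proof}

\subsection{Proof of hardness}

The numbers $\eps_j$ decay doubly exponentially, while $d_j$ decays at most exponentially. Hence there is an absolute constant $c_1\in(0,1)$ such that $\rho=c_1a^2$ satisfies
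\begin{equation}\label{eq:rho}
\rho\,\eps_{j-1}\le d_j/20\qquad\text{for }0\le j\le L.
\end{equation}
This inequality is what lets us avoid a logarithmic loss.

\begin{lemma}\label{lem:chi}
Let $N=\lfloor4\rho/(5w^2K_0)\rfloor$. For each $\beta$, the law of $N$ samples, averaged over the signatures, is within total variation distance $0.1$ of $Q^N$.
\end{lemma}

\begin{proof}
Given the signatures, one sample has density $1+w\sum_t\big(\Lambda_{\xi_t}(1+\beta D/2)-1\big)$. Let $(\xi'_t)$ be an independent copy of $(\xi_t)$. The $\chi^2$ divergence from $Q^N$ satisfies
\[
1+\chi^2=\E\Big(1+w^2\sum_{t,t'}\big(\tfrac54K(\xi_t,\xi'_{t'})-1\big)\Big)^N\le\E\exp\Big(\rho\sum_{t,t'}\frac{K(\xi_t,\xi'_{t'})}{K_0}\Big).
\]
By \eqref{eq:decay}, the terms whose codewords differ in gadget $L$ contribute at most $\rho m^2\eps_L\le1/100$ to the exponent. These include all terms with $t\ne t'$.

For each $t$, let $X_t=\rho K(\xi_t,\xi'_t)/K_0$ if $\xi_t$ and $\xi_t'$ agree in gadget $L$, and let $X_t=0$ otherwise. The $X_t$ are independent. In the first case, let $j$ be the least index such that $\xi_t$ and $\xi'_t$ agree in all of the gadgets $j,\dots,L$. By \eqref{eq:decay} and \eqref{eq:rho}, $X_t\le\rho\eps_{j-1}\le d_j/20$. A given value of $j$ occurs with probability at most
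\[
\min\{e^{-d_j/10},e^{-d_L/10}\}\le e^{-d_j/20-d_L/20}.
\]
So by \eqref{eq:dL},
\[
\E e^{X_t}\le1+(L+1)e^{-d_L/20}\le1+\frac1{100m}.
\]
Therefore $1+\chi^2\le e^{1/50}$, and the total variation distance is at most $\frac12\sqrt{\chi^2}<0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemma~\ref{lem:chi}, every algorithm has $\rmin(S,A)>N$ on some instance in the distribution. By Lemma~\ref{lem:informed}, that instance has $\rmin(S)\le(mn)^{O(1)}$ and $N/\rmin(S)=\Omega(m\rho)=\Omega(mn^2)$.
\end{proof}

\subsection{Proving hardness for two types and for statistical queries}

We now prove Theorem~\ref{thm:two}. Put $\lambda=\ln(1/w)$. Use a single gadget with $b=\lceil80\sqrt\lambda\,\rceil$ and $g=\lfloor n/(5b)\rfloor$. Then $\Gamma=b^2/400$ lies in $[16\lambda,17\lambda]$, and
\[
K(\xi,\xi')\le\exp(\Gamma\ip\xi{\xi'}/g^2).
\]
Choose greedily a code $\mathcal C\subseteq\{\pm1\}^{g\times g}$ whose distinct words have $\ip\xi{\xi'}\le g^2/\Gamma$. By Hoeffding's inequality, each word excludes a fraction at most $\exp(-g^2/(2\Gamma^2))$ of the cube. So
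\begin{equation}\label{eq:code}
\ln|\mathcal C|=\Omega(n^2/\lambda^3),\qquad\tfrac54K(\xi,\xi')\le4\ \ (\xi\ne\xi'),\qquad\tfrac54K_0\le e^{18\lambda}.
\end{equation}
The family has one instance for each $\xi\in\mathcal C$, with minority type $\xi$ of weight $w$. Below, $\xi$ is uniform in $\mathcal C$.

\begin{proof}[Proof that $\rmin(S)=O(1/w)$]
For $|z|\le1/2$ we have $\sqrt{1+z}\le1+z/2-z^2/16$. Hence $\E_Q\sqrt{\Lambda_\xi}\le e^{-\Gamma/16}\le w$. So $G=\mathbf 1[\Lambda_\xi>1]$ equals $1$ with probability at most $w$ under the majority type, and at least $1-w$ under the minority type. Thus $\E[\beta DG]\ge w(1-w)/2$ and $\E G^2\le2w$. Apply Lemma~\ref{lem:easy}, using $1/w\ge n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Let $N=\lfloor c\,n^2/(w\lambda^4)\rfloor$, so that $Nw^2\le c$. Let $\mathcal T\subseteq[N]$ be the set of minority samples. By Markov's inequality, $|\mathcal T|\le100Nw$ with probability at least $0.99$. Let $\ell$ be the density with respect to $Q^N$ of the part of the sample law on which this event holds.

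Take an independent copy $(\xi',\mathcal T')$ of $(\xi,\mathcal T)$. Given both, the product of the two conditional densities has mean $(\frac54K(\xi,\xi'))^{|\mathcal T\cap\mathcal T'|}$. Separating the case $\xi=\xi'$ and using \eqref{eq:code},
\[
\E_{Q^N}\ell^2\le\E\,4^{|\mathcal T\cap\mathcal T'|}+\frac{e^{1800\lambda Nw}}{|\mathcal C|}=(1+3w^2)^N+\frac{e^{1800\lambda Nw}}{|\mathcal C|}\le1.001
\]
for small $c$ and large $n$. As $\E_{Q^N}\ell\ge0.99$, the standard deviation of $\ell$ is at most $0.15$. The full sample law is then within total variation distance $\frac12(0.01+0.15+0.01)<0.1$ of $Q^N$. So some instance has $\rmin(S,A)>N$, while $\rmin(S)=O(1/w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
Fix $\beta$ and put $\psi_\xi=\Lambda_\xi(1+\beta D/2)-1$. By \eqref{eq:code}, $\E_Q\psi_\xi\psi_{\xi'}\le3$ for $\xi\ne\xi'$, and $\E_Q\psi_\xi^2\le e^{18\lambda}$.

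For a query $\phi$, let $p_0=\E_Q\phi$ and $\sigma^2=p_0(1-p_0)\ge\mathrm{Var}_Q\,\phi$. Its true mean $p$ satisfies $p-p_0=w\,\E_Q[(\phi-p_0)\psi_\xi]$. Suppose that $s$ codewords have $p-p_0>2w\sigma$. Summing over them and applying Cauchy--Schwarz gives $4s^2\le3s^2+se^{18\lambda}$, so $s\le e^{18\lambda}$. The same holds for $p-p_0<-2w\sigma$.

Every other codeword has $|p-p_0|^2\le4w^2\big(p(1-p)+|p-p_0|\big)$, and hence
\[
|p-p_0|\le\max\big\{8w^2,\sqrt{8w^2p(1-p)}\big\}.
\]
For these codewords, $p_0$ is a valid answer at every sample size up to $1/(8w^2)$.

Answer $p_0$ whenever it is valid, and $p$ otherwise. Fix the algorithm's coins, and consider the run in which every answer is $p_0$. This run depends on neither $\xi$ nor $\beta$, so it guesses $\beta$ with probability at most $1/2$. If it makes $q$ queries, the real run departs from it with probability at most $2qe^{18\lambda}/|\mathcal C|$. Since $\lambda\le n^{1/3}$, \eqref{eq:code} gives $\ln|\mathcal C|=\Omega(n)$. For $q\le2^{cn}$ and small $c$, the success probability is therefore below $3/4$.
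\end{proof}

\end{document}
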